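# Payoff-Irrelevant Regime Switching Restores Equilibrium in Entropy-Regularized Linear-Quadratic Stackelberg Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian feedback equilibria of entropy-regularized linear-quadratic Stackelberg differential games (LQ-SDGs) with regime switching are described by coupled algebraic Riccati equations, which may have several admissible solutions or none. This paper asks what happens when the players observe a further regime that enters neither the dynamics nor the costs. We treat the model of Hu, Li, Xu and Xu with control-independent diffusion, under a condition on the input matrices that is generic whenever the state has more components than an action. An independent finite-state Markov chain then turns the Riccati equations into inequalities. Every positive definite solution of the strict inequalities, subject to one trace condition per player and regime, gives exact equilibrium values in a state that the chain occupies with probability arbitrarily close to one. It follows that a Gaussian equilibrium exists for some such chain if and only if the system is stabilizable. Without the chain, existence fails on an open set of two-dimensional games. A scalar family shows that our condition is sharp, and that the chain can reduce the quadratic costs of both players by an arbitrarily large factor.

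## I. Introduction

### A. Background and motivation

In a feedback Stackelberg differential game, a leader moves first at every instant and a follower replies. The equilibrium is characterized by coupled Hamilton–Jacobi–Bellman–Isaacs (HJBI) equations [2], [3], which reduce to coupled Riccati equations in the linear-quadratic case.

Solvability of these equations is understood only in part. On a finite horizon it is known for short times [4]. Lü, Ma and Wang [5] obtained arbitrary horizons for scalar games and for a class of games in which the follower's input matrix has full row rank. On an infinite horizon, the related Nash problem has sufficient conditions for existence [6], a detailed scalar theory [7], and local contraction criteria [8], [9]. Riccati inequalities are easier to solve, but their slack acts as an extra running cost, so they yield approximate equilibria [10].

Hu, Li, Xu and Xu [1] added entropy regularization and Markovian regime switching to the infinite-horizon LQ-SDG of [11]. They also exhibited a scalar game whose Riccati equations have two positive solutions, one of which is worse for both players. Their model allows different regimes to carry identical coefficients. Such a duplicated regime is useless to a single controller. In a game where high costs can be self-fulfilling, it might change the equilibria. We ask what it can achieve.

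### B. Main contributions of this paper

Equilibria that depend on payoff-irrelevant randomness are the sunspot equilibria of Cass and Shell [12]. They are usually built from an invariant set of the deterministic dynamics, or near an indeterminate steady state or cycle [13], [14]. Public randomization also restores existence in discrete-time games with compact action sets, where it convexifies the set of equilibrium payoffs [15], [16]. In our setting there may be no steady state to perturb, and the instantaneous game has exactly one solution.

We borrow two ideas: sets of values that generate themselves [13], [17], and expectations sustained by the chance of a collapse [18]. The new step is to construct such a set from the quadratic part of the Stackelberg Riccati map alone. This uses the cross terms in the costs of [1], [11]. We obtain three results.

- **Inequalities give exact equilibria.** Rare and brief episodes announced by an irrelevant chain can supply any slack in an explicit open cone (Theorem 1).
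- **Stabilizability is necessary and sufficient.** This holds in every dimension, for any number of regimes, and for all discount rates and temperatures (Theorem 2). We know of no earlier criterion of this generality for infinite-horizon feedback Stackelberg games, with or without a public signal.
- **Neither the chain nor our assumption can be dropped** (Theorems 3 and 4). The chain can also benefit both players when the original game has a unique Gaussian equilibrium.

Section II sets up the model. Section III constructs the equilibria, Section IV proves the existence criterion, and Section V gives the examples. The longer proofs are in the appendices.

## Notations

$\mathbb S^n$ is the space of symmetric $n\times n$ matrices, and $\mathbb X=\mathbb S^n\times\mathbb S^n$. The relations $>$ and $\ge$ refer to definiteness and apply componentwise to tuples. We write $M[x]=x^\top Mx$ and $\zeta\odot\xi=\zeta\xi^\top+\xi\zeta^\top$. A vector $V$ *points into* a convex set $\Pi$ at $Z\in\Pi$ if $Z+\tau V\in\operatorname{int}\Pi$ for some $\tau>0$. The same then holds for all smaller $\tau>0$.

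## II. Formulation and problem

### A. Exploratory two-player LQ-SDG

We recall the model of [1], with its diffusion control matrices $D_1,D_2$ equal to zero. Let $\alpha$ be a Markov chain on $\mathcal M=\{1,\dots,m\}$ with generator $(q_{ij})$, and let $W$ be an independent scalar Brownian motion. All matrices, and the numbers $\theta_k$, depend on the current regime $i$, which we usually suppress.

The leader and the follower choose progressively measurable densities $\pi_s$ and $\gamma_s$ on $\mathbb R^p$, whose expected second moments are locally integrable in time. If their means are $\bar u_s$ and $\bar v_s$, the state in $\mathbb R^n$ satisfies
$$dX_s=(AX_s+B_1\bar u_s+B_2\bar v_s)\,ds+CX_s\,dW_s.\tag{2.1}$$
The running costs are
$$r_1=Q_1[x]+R_1[u+\theta_1v],\qquad r_2=Q_2[x]+R_2[v+\theta_2u],$$
where we assume $Q_k>0$, $R_k>0$ and $\theta_k\in(0,1)$. Let $\tilde r_k$ be the average of $r_k$ under $\pi_s\otimes\gamma_s$. The players minimize
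$$J_1=\mathbb E\int_0^\infty e^{-\rho_1s}\Big(\tilde r_1+\lambda_1\!\int\pi_s\ln\pi_s\Big)ds,\qquad J_2=\mathbb E\int_0^\infty e^{-\rho_2s}\Big(\tilde r_2+\lambda_2\!\int\gamma_s\ln\gamma_s\Big)ds,$$
with discount rates $\rho_k>0$ and temperatures $\lambda_k>0$. Put $\rho=\min(\rho_1,\rho_2)$.

In the variables $z=\bar u+\theta_1\bar v$ and $w=\bar v+\theta_2\bar u$, the controlled part of the drift is $\hat B_1z+\hat B_2w$, where
$$\hat B_1=\frac{B_1-\theta_2B_2}{1-\theta_1\theta_2},\qquad \hat B_2=B_2-\theta_1\hat B_1.$$

Insert the functions $P_k(i)[x]+c_k(i)$ into the HJBI equations of [1, Lemma 1]. Given $\bar u$, the follower minimizes $R_2[w]+2x^\top P_2B_2w$. The minimizer does not depend on $\bar u$, so the leader minimizes $R_1[z]+2x^\top P_1\hat B_1z$. Hence
$$w^*=-R_2^{-1}B_2^\top P_2x,\qquad z^*=-R_1^{-1}\hat B_1^\top P_1x,$$
and the policies are
$$\pi^*=\mathcal N\Big(\frac{z^*-\theta_1w^*}{1-\theta_1\theta_2},\frac{\lambda_1}2R_1^{-1}\Big),\qquad \gamma^*(\pi)=\mathcal N\Big(w^*-\theta_2\bar u,\frac{\lambda_2}2R_2^{-1}\Big).\tag{2.2}$$

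Define
$$N=\hat B_1R_1^{-1}\hat B_1^\top,\qquad S=B_2R_2^{-1}B_2^\top,\qquad L=\hat B_2R_2^{-1}B_2^\top .$$
The closed-loop drift is $(A-NP_1-LP_2)x$. The quadratic terms of the HJBI equations give $\mathcal F(P)=0$ for $P\in\mathbb X^m$, where
$$\mathcal F_k(P)=Q_k+(\mathcal L-\rho_k)P_k+G_k(P),\tag{2.3}$$
$$(\mathcal LU)(i)=A^\top U(i)+U(i)A+C^\top U(i)C+\sum_jq_{ij}U(j),$$
and $G=(G_1,G_2)$ acts in each regime by
$$\begin{aligned}G_1(P)&=-P_1NP_1-P_1LP_2-P_2L^\top P_1,\\ G_2(P)&=P_2(S-L-L^\top)P_2-P_2NP_1-P_1NP_2.\end{aligned}\tag{2.4}$$

### B. Payoff-irrelevant regimes

A *signal* is an irreducible Markov chain $\omega$ on a finite set $\mathcal O$, independent of $(\alpha,W)$ and observed by both players. Its generator is denoted by $(\tilde q_{oo'})$. No coefficient depends on $\omega$. The game with a signal is again a game of [1], with regime $(\alpha,\omega)$. A one-state signal gives the original game.

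**Definition 1.** A *Gaussian equilibrium* for the signal $\omega$ is a family $P^o\in\mathbb X^m$ with $P^o\ge0$ and
$$\mathcal F(P^o)+\sum_{o'\ne o}\tilde q_{oo'}(P^{o'}-P^o)=0,\qquad o\in\mathcal O.\tag{2.5}$$
Its policies are (2.2) with $P=P^{\omega_s}(\alpha_s)$.

The following verification result is proved in Appendix A.

**Proposition 1.** *In a Gaussian equilibrium, for every initial $(x,i,o)$ and all policies $\pi,\gamma$,*
$$J_1(\pi^*,\gamma^*(\pi^*))\le J_1(\pi,\gamma^*(\pi)),\qquad J_2(\pi^*,\gamma^*(\pi^*))\le J_2(\pi^*,\gamma).$$
*The equilibrium costs are $P_k^o(i)[x]+c_k(i)$, where $c_k(i)$ depends on neither the signal nor the equilibrium. The equilibrium state satisfies $\mathbb E\int_0^\infty e^{-\rho s}|X_s|^2ds<\infty$.*

This is the feedback Stackelberg equilibrium of [2], [3]: the leader optimizes against the instantaneous reply in (2.2). We do not consider commitment to an entire policy.

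**Problem 1.** Decide when some signal admits a Gaussian equilibrium, and find the values that such equilibria can have.

Put $\Sigma=-(S+L+L^\top)$, so that
$$\Sigma[\xi]=(2\theta_1\hat B_1^\top\xi-3B_2^\top\xi)^\top R_2^{-1}B_2^\top\xi.\tag{2.6}$$

**Assumption 1.** In every regime, $\Sigma$ has a positive eigenvalue.

**Proposition 2.** *Assumption 1 holds if, in every regime, $B_2$ has rank $p$ and $\operatorname{range}B_1\not\subset\operatorname{range}B_2$. In particular, if $n>p$, it holds for an open dense set of input matrices, whatever the other data.*

*Proof.* Choose $\xi'$ with $B_2^\top\xi'=0$ and $b:=\hat B_1^\top\xi'\ne0$. Choose $\xi''$ with $B_2^\top\xi''=b$. By (2.6), $\Sigma[\xi'+\varepsilon\xi'']=2\theta_1\varepsilon R_2^{-1}[b]+O(\varepsilon^2)$. ∎

**Remark 1.** The leader pays for $u+\theta_1v$ and therefore offsets part of the follower's action. A deviation by the follower acts through $B_2$, but an anticipated effort acts through $\hat B_2$. In a direction with $\Sigma[\xi]>0$, the two players' efforts oppose each other so strongly that an expectation of high costs can confirm itself.

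## III. Equilibrium policies with an irrelevant regime

For each regime define the open convex cone
$$\mathcal C(i)=\{E\in\mathbb S^n:\ E>0,\ \operatorname{tr}(\Sigma(i)E)>0\}.$$
We shall realize every point of the open set
$$\mathcal P=\{P\in\mathbb X^m:\ P>0,\ -\mathcal F_k(P)(i)\in\mathcal C(i)\text{ for all }k,i\}.\tag{3.1}$$
The key lemma involves only $G$, and not $A$, $C$, $Q_k$, $\rho_k$ or $(q_{ij})$. Its proof is in Appendix B.

**Lemma 1.** *Let $E\in\mathbb X^m$ satisfy $E_k(i)\in\mathcal C(i)$ for all $k,i$. There is a finite set $\mathcal Z\subset\mathbb X^m$ of positive definite elements such that, with $\Pi=\operatorname{conv}(\mathcal Z\cup\{0\})$:*

1. *$E$ points into $\Pi$ at $0$;*
2. *$-G(Z)$ points into $\Pi$ at every $Z\in\mathcal Z$.*

**Theorem 1.** *Let $P\in\mathcal P$. There is a finite set $\mathcal O$ with a distinguished state $0$ such that, for every sufficiently large $T$, some signal on $\mathcal O$ admits a Gaussian equilibrium with $P^0=P$. The signal leaves $0$ at rate $O(T^{-1})$, and its stationary law $\varpi$ satisfies*
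$$1-\varpi_0=O(T^{-2}),\qquad \sum_o\varpi_oP^o=P+O(T^{-1}).\tag{3.2}$$

*Proof.* Apply Lemma 1 to $E=-\mathcal F(P)$. Set $\mathcal O=\mathcal Z\cup\{0\}$ and $P^o=P+To>0$.

An interior point of $\Pi$ is a convex combination of all points of $\mathcal O$ with strictly positive weights. Hence, if $V$ points into $\Pi$ at $o$, then
$$V=\sum_{o'\ne o}c_{oo'}(o'-o)\quad\text{with all }c_{oo'}>0.\tag{3.3}$$
The vectors $o'-o$ span $\mathbb X^m$. So every vector near $V$ has such a representation with nearby coefficients.

For $o=0$, represent $E$ by (3.3) and put $\tilde q_{0o'}=c_{0o'}/T$. Then (2.5) holds at $0$.

For $o\ne0$, (2.3) and (2.4) give $-T^{-2}\mathcal F(P+To)\to-G(o)$ as $T\to\infty$. Thus, for large $T$,
$$-T^{-2}\mathcal F(P^o)=\sum_{o'\ne o}c_{oo'}(T)(o'-o),$$
where the coefficients converge to positive limits. Put $\tilde q_{oo'}=Tc_{oo'}(T)$. Then (2.5) holds at $o$.

All rates are positive, so the chain is irreducible. The balance equation
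$$\sum_{o\ne0}\varpi_o\,Tc_{o0}(T)=\varpi_0\sum_{o\ne0}c_{0o}/T$$
gives the first estimate in (3.2). The second follows from $P^o-P=To$. ∎

**Remark 2.** The Riccati inequalities are also necessary. In any Gaussian equilibrium, (2.5) gives $\mathcal F(P^0)\le|\tilde q_{00}|P^0$. So if $P^0\to P$ while the exit rate from $0$ tends to zero, then $\mathcal F(P)\le0$. When $\Sigma>0$ in all regimes, as for $n=1$ under Assumption 1, the trace condition is automatic. The necessary and sufficient conditions then differ only in strictness.

**Remark 3.** The construction is robust. For fixed $T$, each $-\mathcal F(P^o)$ is a strictly positive combination of the spanning vectors $P^{o'}-P^o$. The same matrices $P^o$ therefore solve (2.5), with slightly different rates, after any small perturbation of $\mathcal F$. This includes small nonzero $D_1,D_2$ in the full model of [1]. For quadratic value functions, the gains in [1, Theorems 1 and 2] are continuous in $D_1,D_2$ near zero, and the covariances affect only the constant terms.

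## IV. Existence of equilibrium policies

Write $B=[B_1,B_2]$. The system is *stabilizable* if there are matrices $K(i)$ such that the joint feedback $(\bar u_s,\bar v_s)=K(\alpha_s)X_s$ gives $\mathbb E_{x,i}\int_0^\infty e^{-\rho s}|X_s|^2ds<\infty$ for all $(x,i)$. Neither player is required to be able to stabilize the system alone.

**Theorem 2.** *Under Assumption 1, the following are equivalent:*

1. *the system is stabilizable;*
2. *$\mathcal P$ is nonempty;*
3. *some signal admits a Gaussian equilibrium.*

*In that case the open set $\mathcal P$ contains a half-line $\{T\tilde P:T\ge T_0\}$ with $\tilde P>0$.*

*Proof.* Theorem 1 gives (2)⇒(3). Steps 1–3 prove (1)⇒(2) together with the last assertion, and Step 4 proves (3)⇒(1).

*Step 1 (Lyapunov matrices).* Under a stabilizing feedback define $U(i)>0$ by $U(i)[x]=\mathbb E_{x,i}\int_0^\infty e^{-\rho s}|X_s|^2ds$. Then
$$(\mathcal L-\rho)U+UBK+K^\top B^\top U=-I.$$
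In each regime let $\mathcal K=\ker(B^\top U)$, which is the $U$-orthogonal complement of $\operatorname{range}B$. On $\mathcal K$ we have $((\mathcal L-\rho)U)[x]=-|x|^2$.

Let $\mathsf p$ be the projection onto $\mathcal K$ along $\operatorname{range}B$, and put $\bar U=\mathsf p^\top U\mathsf p=U\mathsf p$. Then $\bar UB=0$, and $U-\bar U\ge0$ has kernel $\mathcal K$.

Choose $\xi$ with $\Sigma[\xi]>0$. By (2.6), $\Sigma[\xi]$ depends only on $B^\top\xi$. Replacing $\xi$ by a small multiple of $(I-\mathsf p)^\top\xi$, we may assume that $\xi\perp\mathcal K$ and $\xi\xi^\top\le U-\bar U$. For $\varepsilon\in(0,1)$ set
$$\hat U=(1-\varepsilon)(\bar U+\xi\xi^\top)+\varepsilon U.$$
Then $0<\hat U\le U$, and $\hat Ux=Ux$ for $x\in\mathcal K$. Comparing dimensions gives $\ker(B^\top\hat U)=\mathcal K$. Since $q_{ij}\ge0$ for $j\ne i$ and $\rho_k\ge\rho$, we also have
$$((\mathcal L-\rho_k)\hat U)[x]\le-|x|^2,\qquad x\in\mathcal K.\tag{4.1}$$

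*Step 2 (Quadratic terms).* Let $\Lambda_1=tN+L+L^\top$ and $\Lambda_2=2tN+L+L^\top-S$. With $a=\hat B_1^\top\zeta$ and $b=B_2^\top\zeta$,
$$\Lambda_k[\zeta]=kt\,R_1^{-1}[a]+(3-k)R_2^{-1}[b]-2\theta_1a^\top R_2^{-1}b .$$
Fix $t$ so large that these forms are positive definite in $(a,b)$ in all regimes. Then $\Lambda_k\ge0$ has kernel $\ker B^\top$. Hence $\bar U\Lambda_k=0$, and $\hat U\Lambda_k\hat U\ge0$ has kernel $\mathcal K$.

As $\varepsilon\to0$, we have $\hat U\Lambda_k\hat U\to\Lambda_k[\xi]\,\xi\xi^\top$ with $\Lambda_k[\xi]>0$. Fix $\varepsilon$ so that, in all regimes,
$$\operatorname{tr}(\Sigma\hat U\Lambda_k\hat U)>0,\qquad k=1,2.\tag{4.2}$$

*Step 3 (Scaling).* Let $t_1=t$, $t_2=1$ and $\tilde P=(t_1\hat U,t_2\hat U)$. By (2.4),
$$-\mathcal F_k(T\tilde P)=t_kT\big\{T\hat U\Lambda_k\hat U-(\mathcal L-\rho_k)\hat U\big\}-Q_k .$$
Finsler's lemma says that if $M\ge0$ and a symmetric $M'$ is positive definite on $\ker M$, then $TM+M'>0$ for large $T$. By (4.1), the matrix in braces is therefore positive definite for large $T$. It is nondecreasing in $T$, so $-\mathcal F_k(T\tilde P)>0$ for large $T$.

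By (4.2), $-\operatorname{tr}(\Sigma\mathcal F_k(T\tilde P))$ is a quadratic polynomial in $T$ with positive leading coefficient. Hence $T\tilde P\in\mathcal P$ for all large $T$.

*Step 4 (Necessity).* Consider minimizing $\mathbb E\int_0^te^{-\rho s}(|X_s|^2+|\bar u_s|^2+|\bar v_s|^2)ds$ over both controls. By completion of squares, the minimum is $U_t(i)[x]$, where
$$\dot U_t=I+(\mathcal L-\rho)U_t-U_tBB^\top U_t,\qquad U_0=0.$$
This remains true when the controls may observe an independent signal.

If (3) holds, Proposition 1 bounds the nondecreasing family $U_t$. Its limit $U\ge0$ solves the stationary equation. Under the feedback $K=-B^\top U$, Itô's formula gives $\mathbb E_{x,i}\int_0^\infty e^{-\rho s}|X_s|^2ds\le U(i)[x]$. ∎

**Remark 4.** An equilibrium of the original game remains one for every signal, while the equilibria of Theorem 1 depend on the signal. So under Assumption 1, uniqueness can always be destroyed by duplicating regimes, however large the discount rates are. Exploration does not remove the new equilibria, because the temperatures do not occur in (2.5).

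## V. Illustrative examples

### A. Games that need the signal

Consider the class of games with $n=2$, $p=m=1$, $C=0$ and $\rho_1=\rho_2$. Take the reference data
$$\begin{gathered}A=0,\quad \rho=1,\quad \theta_1=\theta_2=\tfrac12,\quad B_1=(2,\tfrac12)^\top,\quad B_2=(1,1)^\top,\\ R_1=4,\quad R_2=1,\quad Q_1=\operatorname{diag}(\tfrac34,0),\quad Q_2=\operatorname{diag}(2,\tfrac14).\end{gathered}\tag{5.1}$$

**Theorem 3.** *Every game in this class with $Q_1>0$ and data close enough to (5.1) has no Gaussian equilibrium without a signal, but has one for a suitable signal.*

Appendix C contains the proof. The failure is not caused by instability: in these games, even constant policies with zero means have finite costs.

### B. Sharpness of Assumption 1 and gains from the signal

Let $n=p=m=1$, $C=0$, $\rho_1=\rho_2=2A=1$ and $\theta_1=\theta_2=\frac12$. For a parameter $\kappa\ne-1$, take
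$$B_1=2+\tfrac32\kappa,\quad R_1=4(1+\kappa)^2,\quad B_2=R_2=1,\quad Q_1=1,\quad Q_2=3.$$
The system is stabilizable, with $N=S=1$, $L=-\kappa$ and $\Sigma=2\kappa-1$. Assumption 1 thus reads $\kappa>\frac12$, and
$$\mathcal F_1=1-P_1^2+2\kappa P_1P_2,\qquad \mathcal F_2=3+(1+2\kappa)P_2^2-2P_1P_2 .$$

**Theorem 4.** *In this family:*

1. *If $\kappa<-\frac12$, every signal admits exactly one Gaussian equilibrium, and it ignores the signal.*
2. *If $|\kappa|\le\frac12$, no signal admits a Gaussian equilibrium.*
3. *If $\kappa>\frac12$, the game without a signal has exactly one Gaussian equilibrium $P^*$, and $P_1^*>P_2^*>\sqrt{2/(4\kappa^2-1)}$. If also $\kappa\le1$, then $(4,1)\in\mathcal P$.*

*Proof.* Put $f(y)=\kappa y+\sqrt{1+\kappa^2y^2}$. For $P\ge0$, $\mathcal F_1$ has the sign of $f(P_2)-P_1$. For $y\ge0$,
$$\mathcal F_2(f(y),y)=3+y^2-2y\sqrt{1+\kappa^2y^2}$$
has the sign of $9+2y^2-(4\kappa^2-1)y^4$. If $|\kappa|>\frac12$, this polynomial has one positive zero $y^*$. It is positive before $y^*$ and negative after it, and $(4\kappa^2-1)(y^*)^2>2$.

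Part 3 follows, because $f(y)>y$ for $\kappa>\frac12$ and $\mathcal F(4,1)=(8\kappa-15,\,2\kappa-4)$.

For part 1, let $y_-$ and $y_+$ be the least and greatest values of $P_2^o$. By (2.5), $\mathcal F_k(P^o)\ge0$ where $P_k^o$ is greatest, and $\mathcal F_k(P^o)\le0$ where it is least. Since $f$ is decreasing, this gives $f(y_+)\le P_1^o\le f(y_-)$ for all $o$. Since $\mathcal F_2$ is nonincreasing in $P_1$,
$$\mathcal F_2(f(y_-),y_-)\le0\le\mathcal F_2(f(y_+),y_+).$$
Thus $y_+\le y^*\le y_-$, and $P^o=(f(y^*),y^*)$ for all $o$.

For part 2, observe that
$$\mathcal F_2-2\mathcal F_1=1+(1+2\kappa)(P_1-P_2)^2+(1-2\kappa)P_1^2>0.$$
Averaging (2.5) under the stationary law gives $\sum_o\varpi_o\mathcal F(P^o)=0$, a contradiction. ∎

**Remark 5.** As $\kappa\downarrow\frac12$, both entries of $P^*$ tend to infinity, while a signal achieves the coefficients $(4,1)$. The constants $c_k$ are the same in the two equilibria. By (3.2), the gain persists when the initial signal is drawn from its stationary law.

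## VI. Conclusion

Under Assumption 1, a regime that changes no coefficient decides the existence question for the LQ-SDG of [1]. With a suitable finite signal, Gaussian equilibria exist exactly for stabilizable systems, and their values fill an unbounded open set. Without one, there may be none.

The signal is tailored to the game, and we have not bounded its number of states. Control-dependent diffusion is covered only when it is small (Remark 3). The case of general $D_1,D_2$ remains open, as does the question whether a learning algorithm can find these equilibria.

## Appendix A. Proof of Proposition 1

The leader's running cost is the sum of $Q_1[X]+R_1[z]$ and
$$\operatorname{tr}(R_1\operatorname{Cov}\pi)+\lambda_1\int\pi\ln\pi+\theta_1^2\operatorname{tr}(R_1\operatorname{Cov}\gamma).$$
For any mean, the last expression is minimized by the Gaussian $\pi$ with covariance $\frac{\lambda_1}2R_1^{-1}$. The covariance of $\gamma^*(\pi)$ does not depend on $\pi$. The minimum thus depends only on the regime, and its expected discounted integral defines $c_1(i)$.

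Under $(\pi,\gamma^*(\pi))$, Itô's formula and (2.5) give
$$\mathbb E\int_0^te^{-\rho_1s}\big(Q_1[X]+R_1[z]\big)ds+e^{-\rho_1t}\,\mathbb E\,P_1^{\omega_t}(\alpha_t)[X_t]=P_1^o(i)[x]+\mathbb E\int_0^te^{-\rho_1s}R_1[z-z^*]\,ds .$$
Localization is justified because $\mathbb E\sup_{s\le t}|X_s|^2<\infty$ for the linear equation (2.1).

Since $P_1^o\ge0$, the cost is finite when $z=z^*$. Whenever the cost is finite, $Q_1>0$ gives $\mathbb E\int_0^\infty e^{-\rho_1s}|X_s|^2ds<\infty$. The terminal term then tends to zero along a sequence of times, which proves the assertions for the leader.

Under $(\pi^*,\gamma)$ the same identity holds with index $2$ and with $w,w^*$ in place of $z,z^*$. The same argument proves the assertions for the follower. ∎

## Appendix B. Proof of Lemma 1

Until the last step we fix one regime and regard $G$ as a map on $\mathbb X$. Put
$$\Psi_\tau(Z)=Z-\tau G(Z),\qquad \Omega=\{\xi:\Sigma[\xi]>0\}.$$
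For $\xi\in\Omega$, (2.6) shows that $\hat B_1^\top\xi$ and $B_2^\top\xi$ are nonzero. Hence
$$\nu=N[\xi]>0,\qquad \sigma=S[\xi]>0,\qquad \kappa=-L[\xi]/\sigma>\tfrac12 .$$
For $y\in\mathbb R^2$ define $Z_\xi(y)=(y_1\xi\xi^\top/\nu,\ y_2\xi\xi^\top/\sigma)$. Define also
$$\mathbf a_\xi=\Big((\kappa-1)N-\frac\nu\sigma L\Big)\xi,\qquad \mathbf b_\xi=\Big(L^\top+\kappa(S-L-L^\top)-\frac{\kappa\sigma}\nu N\Big)\xi .$$
These vectors are continuous in $\xi\in\Omega$, and
$$\xi^\top\mathbf a_\xi=(2\kappa-1)\nu>0,\qquad \xi^\top\mathbf b_\xi=\kappa(2\kappa-1)\sigma>0.\tag{B.1}$$

The next lemma sends a nearly rank-one pair almost to zero in finitely many steps, with a prescribed remainder.

**Lemma 2.** *Let $\xi\in\Omega$ and $y\in(0,\infty)^2$. Let $H\in\mathbb X$ satisfy $H>0$ and $H_1\mathbf a_\xi=H_2\mathbf b_\xi$. There are $\tau_0,\dots,\tau_\ell>0$ and, for all small $\varepsilon>0$, positive definite $Z_\varepsilon^0,\dots,Z_\varepsilon^\ell\in\mathbb X$ such that*
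$$Z_\varepsilon^0=Z_\xi(y)+O(\varepsilon),\qquad \Psi_{\tau_j}(Z_\varepsilon^j)=Z_\varepsilon^{j+1}\ \ (j<\ell),\qquad \Psi_{\tau_\ell}(Z_\varepsilon^\ell)=\varepsilon H+O(\varepsilon^2).$$

*Proof.* *Step 1 (Linearization).* By (2.4), $G(Z_\xi(y))=Z_\xi(g(y))$, where
$$g(y)=\big(y_1(2\kappa y_2-y_1),\ y_2((1+2\kappa)y_2-2y_1)\big).$$
Put $s_1=y_1/\nu$ and $s_2=y_2/\sigma$. The derivative of $G$ at $Z_\xi(y)$ is
$$\begin{aligned}DG_1\,Y&=-\big(s_1Y_1N\xi+s_2Y_1L\xi+s_1Y_2L^\top\xi\big)\odot\xi,\\ DG_2\,Y&=\big(s_2Y_2(S-L-L^\top)\xi-s_1Y_2N\xi-s_2Y_1N\xi\big)\odot\xi .\end{aligned}\tag{B.2}$$

Consider the subspaces
$$\mathbb X_0=Z_\xi(\mathbb R^2)\ \subset\ \mathbb X_1=\{(s_1\delta_1\odot\xi,\ s_2\delta_2\odot\xi):\delta_1,\delta_2\in\mathbb R^n\}.$$
The derivative maps $\mathbb X$ into $\mathbb X_1$, and it acts on $\mathbb X_0$ as $Dg(y)$. On $\mathbb X_1/\mathbb X_0$, where $\delta_1,\delta_2$ are taken modulo $\xi$, it acts on $(\delta_1,\delta_2)$ by
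$$M(y)=\begin{pmatrix}\kappa y_2-y_1&\kappa y_2\\-y_1&(1+2\kappa)y_2-y_1\end{pmatrix}.$$
So $\Psi_\tau$ is a local diffeomorphism at $Z_\xi(y)$ whenever $1/\tau$ is an eigenvalue of neither $Dg(y)$ nor $M(y)$.

*Step 2 (Reaching the diagonal).* Let $r=y_1/y_2$. If $r\ge1+2\kappa$, both entries of $-g(y)$ are positive. Since $\kappa>\frac12$, their ratio is
$$\frac{r(r-2\kappa)}{2r-1-2\kappa}<\frac r2 .$$
Choose $\tau$ large and outside the finitely many values excluded in Step 1. Then $y-\tau g(y)$ has positive entries with ratio below $r/2$. After finitely many such steps we have $r<1+2\kappa$.

If now $y_1\ne y_2$, take $1/\tau=(1+2\kappa)y_2-y_1>0$. Then $y-\tau g(y)=\tau y_1y_2\,(1,1)$, and
$$\det(\tau^{-1}I-Dg(y))=(y_1-y_2)\big(y_1+(1+2\kappa)y_2\big)\ne0,\qquad \det(\tau^{-1}I-M(y))=\kappa y_1y_2\ne0.$$
We have thus found local diffeomorphisms $\Psi_{\tau_0},\dots,\Psi_{\tau_{\ell-1}}$ that carry $Z_\xi(y)$, through points $Z_\xi(y^j)$ with $y^j\in(0,\infty)^2$, to a point $Z_\xi(c,c)$ with $c>0$.

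*Step 3 (Collapse).* Put $h=2\kappa-1$ and $\tau_\ell=1/(hc)$. Then $\Psi_{\tau_\ell}(Z_\xi(c,c))=0$. The derivative of $\Psi_{\tau_\ell}$ at this point is $I-\mathcal D/h$, where $\mathcal D=DG(Z_\xi(1,1))$. We have
$$\det(hI-Dg(1,1))=h\ne0,\qquad hI-M(1,1)=\begin{pmatrix}\kappa&-\kappa\\1&-1\end{pmatrix}.$$
Therefore the range of $I-\mathcal D/h$ contains every pair $(\delta_1\odot\xi/\nu,\ \delta_2\odot\xi/\sigma)$ with $\delta_1=\kappa\delta_2$.

By (B.2), $\mathcal DH$ is such a pair, since its vectors satisfy $\delta_1-\kappa\delta_2=H_1\mathbf a_\xi-H_2\mathbf b_\xi=0$. Hence $H=(I-\mathcal D/h)H+\mathcal DH/h$ also lies in the range. Choose $Y^\ell$ with $(I-\mathcal D/h)Y^\ell=H$, and put $Z_\varepsilon^\ell=Z_\xi(c,c)+\varepsilon Y^\ell$. Then $\Psi_{\tau_\ell}(Z_\varepsilon^\ell)=\varepsilon H+O(\varepsilon^2)$.

*Step 4 (Positivity).* Pull $Z_\varepsilon^\ell$ back through the local diffeomorphisms of Step 2. This gives
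$$Z_\varepsilon^j=Z_\xi(y^j)+\varepsilon Y^j+O(\varepsilon^2).$$
Each derivative $D\Psi_{\tau_j}$ is the identity modulo $\mathbb X_1$. So $Y^j-H\in\mathbb X_1$, and $Y_k^j[x]=H_k[x]$ for $x\perp\xi$.

Split $\mathbb R^n=\mathbb R\xi\oplus\xi^\perp$. The leading entry of the $k$th component of $Z_\varepsilon^j$ has a positive limit, and the off-diagonal block is $O(\varepsilon)$. The Schur complement is $\varepsilon H_k|_{\xi^\perp}+O(\varepsilon^2)$, which is positive definite for small $\varepsilon>0$. Thus $Z_\varepsilon^j>0$. ∎

*Proof of Lemma 1.* We use the following elementary fact several times. A compact subset of the interior of the convex hull of finitely many points stays in the interior when those points move slightly.

*Step 1 (Rank-one generators).* Every $F\in\mathcal C(i)$ is a positive combination of matrices $\xi\xi^\top$ with $\xi\in\Omega$; compare [19]. To see this, choose an orthogonal $O$ that diagonalizes $F^{1/2}\Sigma F^{1/2}$, and put $\xi_e=F^{1/2}Oe$ for $e\in\{\pm1\}^n$. Then
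$$F=2^{-n}\sum_e\xi_e\xi_e^\top,\qquad \Sigma[\xi_e]=\operatorname{tr}(\Sigma F)>0.$$
Apply this to the vertices of small simplices around $E_1$ and $E_2$. We get a finite set $\Xi_0\subset\Omega$ such that $E_1$ and $E_2$ are interior to the cone generated by $\{\xi\xi^\top:\xi\in\Xi_0\}$.

By (B.1), each point of $\Xi_0$ has a neighborhood in $\Omega$ in which $\eta^\top\mathbf a_\xi>0$ and $\eta^\top\mathbf b_\xi>0$ for all $\xi,\eta$. Extend that point to a basis of $\mathbb R^n$ inside its neighborhood. Let $\Xi$ be the union of these bases.

*Step 2 (Remainders).* Let $\xi\in\Xi$ belong to the basis $\eta_1,\dots,\eta_n$. Write $E_2\mathbf b_\xi-E_1\mathbf a_\xi=\sum_jt_j\eta_j$, and let $t_j^\pm$ be the positive and negative parts of $t_j$. Set
$$H^\xi=\Big(E_1+\sum_j\frac{t_j^+}{\eta_j^\top\mathbf a_\xi}\eta_j\eta_j^\top,\ \ E_2+\sum_j\frac{t_j^-}{\eta_j^\top\mathbf b_\xi}\eta_j\eta_j^\top\Big).$$
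Then $H^\xi>0$ and $H_1^\xi\mathbf a_\xi=H_2^\xi\mathbf b_\xi$.

The pair $E$ and all the pairs $H^\xi$ are interior to the cone generated by $Z_\eta(1,0)$ and $Z_\eta(0,1)$, $\eta\in\Xi$. So for some $c>0$, small closed balls around $cE$ and the $cH^\xi$ are interior to the convex hull of $0$ and these generators.

*Step 3 (One regime).* Fix a small $\delta>0$. For each $\xi\in\Xi$, apply Lemma 2 with $H=H^\xi$, once for $y=(1,\delta)$ and once for $y=(\delta,1)$. Let $\Pi_*$ be the convex hull of $0$ and all the initial points $Z_\varepsilon^0$.

For small $\delta$, and then small $\varepsilon$, the balls of Step 2 are interior to $\Pi_*$. Each terminal point has the form $(\varepsilon/c)(cH^\xi+O(\varepsilon))$, so it is interior to $\Pi_*$ as well. Fix such an $\varepsilon$.

For each sequence put $\Delta_{\ell+1}=\Pi_*$. Working backwards and using continuity, choose simplices $\Delta_j$ of positive definite pairs with
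$$Z_\varepsilon^j\in\operatorname{int}\Delta_j,\qquad \Psi_{\tau_j}(\Delta_j)\subset\operatorname{int}\Delta_{j+1},\qquad j=\ell,\dots,0.$$
Let $\mathcal Z_i$ be the set of vertices of all these simplices, and put $\Pi_i=\operatorname{conv}(\mathcal Z_i\cup\{0\})\supset\Pi_*$. Then $-G(Z)$ points into $\Pi_i$ at every $Z\in\mathcal Z_i$. Since $G$ is homogeneous, this property survives dilation. We may therefore assume $E(i)\in\operatorname{int}\Pi_i$.

*Step 4 (All regimes).* For small $r>0$, put $\mathcal Z_i'=\mathcal Z_i\cup\{r^2E(i)\}$ and $\Pi_i'=\operatorname{conv}\mathcal Z_i'$. This moves the vertex $0$ of $\Pi_i$ slightly, so $E(i)\in\operatorname{int}\Pi_i'$.

We claim that $rZ-G(Z)$ points into $\Pi_i'$ at every $Z\in\mathcal Z_i'$. For $Z\in\mathcal Z_i$ this follows from Step 3 by continuity. For $Z=r^2E(i)$, take $\tau=(1-r^2)/r^3$. Then
$$Z+\tau(rZ-G(Z))=E(i)-r(1-r^2)G(E(i)),$$
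which is interior to $\Pi_i'$ for small $r$.

Fix one such $r$ for all regimes. Set $\mathcal Z=\prod_i\mathcal Z_i'$ and $\Pi=\operatorname{conv}(\mathcal Z\cup\{0\})\supset\prod_i\Pi_i'$. Then $E\in\operatorname{int}\Pi$, which proves assertion 1.

For $Z\in\mathcal Z$ and small $\tau>0$, the point $Z+\tau(rZ-G(Z))$ is interior to $\Pi$. Divide it by $1+\tau r$. Since $0\in\Pi$, we obtain
$$Z-\frac{\tau}{1+\tau r}G(Z)\in\operatorname{int}\Pi,$$
which proves assertion 2. ∎

## Appendix C. Proof of Theorem 3

Near (5.1), the vectors $B_1,B_2$ are independent and $A_0=A-\frac\rho2I$ is Hurwitz. Proposition 2 and Theorem 2 therefore give an equilibrium with a signal. It remains to exclude one without a signal.

*Step 1 (Normalization).* Take $e_1=\theta_1\hat B_1/\sqrt{R_2}$ and $e_2=\hat B_2/\sqrt{R_2}$ as the coordinate basis. Multiply $Q_1,R_1,P_1$ by $R_2/(\theta_1^2R_1)$. These changes are continuous in the data and trivial at (5.1). With $d=e_1+e_2$, they give $N=e_1e_1^\top$, $S=dd^\top$ and $L=e_2d^\top$.

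Name the entries of the discounted closed-loop matrix by
$$\bar A=A_0-e_1e_1^\top P_1-e_2d^\top P_2=\begin{pmatrix}\psi-\beta&\mu-\chi\\-\beta&\mu\end{pmatrix},$$
so that $\det\bar A=\psi\mu-\chi\beta$. With $b_1=e_1$ and $b_2=d$, the equation $\mathcal F(P)=0$ reads
$$Q_k+P_kb_kb_k^\top P_k+P_k\bar A+\bar A^\top P_k=0,\qquad k=1,2.\tag{C.1}$$
If $P_2\ge0$, then $\bar A$ is Hurwitz, because $Q_2>0$.

Put $A_k=\bar A+b_kb_k^\top P_k$. Then (C.1) becomes the standard Riccati equation
$$Q_k+P_kA_k+A_k^\top P_k-P_kb_kb_k^\top P_k=0.\tag{C.2}$$
For this equation, Kalman's return-difference identity [20] states that, for real $s$,
$$|\det(\mathrm is I-\bar A)|^2=|\det(\mathrm isI-A_k)|^2+\big|Q_k^{1/2}\operatorname{adj}(\mathrm isI-A_k)b_k\big|^2 .$$
Comparing coefficients gives
$$\operatorname{tr}(\bar A^2)=\operatorname{tr}(A_k^2)+Q_k[b_k],\qquad (\det\bar A)^2=(\det A_k)^2+Q_k[\operatorname{adj}(A_k)b_k].\tag{C.3}$$

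*Step 2 (The reference data).* We show that for (5.1), equation (C.1) has no symmetric solution with $\bar A$ Hurwitz. Here
$$A_1=\begin{pmatrix}-\frac12&0\\-\beta&\mu\end{pmatrix},\qquad A_2=\begin{pmatrix}\psi&-\frac12-\chi\\0&-\frac12\end{pmatrix},\tag{C.4}$$
and (C.3) becomes
$$\operatorname{tr}(\bar A^2)=1+\mu^2=\psi^2+\tfrac52,\qquad (\det\bar A)^2=\mu^2=2\chi^2+\tfrac12\psi^2.\tag{C.5}$$
Thus $\mu^2=\psi^2+\frac32$ and $4\chi^2=\psi^2+3$. In particular, $|\mu|$ exceeds both $|\psi|$ and $|\chi|$.

Since $\bar A$ is Hurwitz and $(\operatorname{tr}\bar A)^2=\operatorname{tr}(\bar A^2)+2\det\bar A$, we get $\det\bar A=|\mu|$ and $\operatorname{tr}\bar A=-1-|\mu|$. That is,
$$\psi\mu-\chi\beta=|\mu|,\qquad \beta=\psi+1+\mu+|\mu| .$$

Suppose $\mu<0$. Then $\beta=\psi+1$ and $\beta(\mu-\chi)=0$, so $\beta=0$. The off-diagonal entry of (C.1) for $k=1$ reduces to $(P_1)_{12}\operatorname{tr}\bar A=0$. This is impossible, since $(P_1)_{12}=\chi-\mu\ne0$.

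Suppose $\mu>0$. Then $\beta=\psi+1+2\mu>0$ and $\chi\beta=\mu(\psi-1)$. Squaring the last equation gives
$$(\psi^2+3)\Big(\frac{\beta^2}{4\mu^2}-1\Big)=-2(\psi+1).$$
The left side has the sign of $\beta-2\mu=\psi+1$. Hence $\psi=-1$, $\beta=2\mu$, $\chi=-1$ and $\mu^2=\frac52$. It follows that $A_2d=-d/2$ and $P_2d=(2\mu,-\frac12-\mu)^\top$. Apply (C.2) with $k=2$ to the vector $d$. The first component reads $2-2\mu-2\mu^2=0$, which is false.

*Step 3 (Nearby data).* Suppose that games converging to (5.1) have Gaussian equilibria without a signal. The formulas
$$A_1=\bar A+e_1e_1^\top(A_0-\bar A),\qquad A_2=\bar A+de_2^\top(A_0-\bar A)$$
show that $A_1,A_2$ differ from (C.4) by $o(1)$. Hence (C.5) holds with errors $o(1+\|\bar A\|^2)$.

First suppose that $\bar A$ converges along a subsequence. The limit satisfies (C.5), with nonnegative determinant and nonpositive trace. By (C.5) neither vanishes, so the limit is Hurwitz. The vectors $P_kb_k$ converge, since they are the rows of $A_0-\bar A$. Reading (C.1) as a Lyapunov equation shows that $P_k$ converges too. The limit contradicts Step 2.

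Otherwise $\|\bar A\|\to\infty$. Take a subsequential limit of $\bar A/\|\bar A\|$, and name its entries as before. Since $\det\bar A=O(\|\bar A\|)$, this limit has determinant zero. Thus
$$\psi\mu=\chi\beta,\qquad (\psi-\beta+\mu)^2=\mu^2=\psi^2=4\chi^2 .$$
If $\mu=0$, all entries vanish, which is impossible for a matrix of norm one. If $\mu\ne0$, then $|\beta|=2|\mu|$, so $(\psi-\beta+\mu)/\mu$ is an even integer whose square is $1$. This is again a contradiction. ∎
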